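# Pseudo Mirror Descent without the Polyak-Łojasiewicz Condition: Sharp Rates for Convex Dual Objectives at a Fixed Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent learns a positive function by following directions whose mean makes an acute angle with the gradient of a dual objective. Its known global convergence guarantee requires a Polyak-Łojasiewicz (PL) inequality. We analyze the unmodified algorithm without this inequality, assuming that the mean direction has relative error at most $\sin\alpha$ for a fixed angle $\alpha\in(0,\pi/2)$. For smooth dual objectives that are star-convex or weakly PL, we prove almost sure convergence to the optimal value and polynomial last-iterate rates under suitable step sizes.

For convex dual objectives with a minimizer and an $L$-Lipschitz gradient, and noise of bounded variance, we determine the dimension-free worst-case error of every nonincreasing step-size schedule bounded by $1/(2L)$, up to a factor depending only on $\alpha$. Without noise, a constant step gives the rate $\Theta(N^{-\cos\alpha})$. With noise, the best such schedule for horizon $N$ gives $\Theta(N^{-\cos\alpha/(2+\cos\alpha)})$, and convergence in mean is guaranteed if and only if $\sum_k\eta_k=\infty$ and $\eta_k=o(k^{-1/2})$.

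## 1 Introduction

Intensities of point processes and probability densities are often estimated by minimizing a functional $f$ over positive functions. Pseudo mirror descent [Yang et al., 2019] enforces positivity through a mirror map $\Phi$, and replaces the gradient by a cheaper random direction $g_k$. In the dual variable $\theta_k=\nabla\Phi(x^{(k)})$, the algorithm reads

$$\theta_{k+1}=\theta_k-\eta_kg_k .\tag{1}$$

The value of an iterate is $f(x^{(k)})=F(\theta_k)$, where $F=f_\Phi=f\circ\nabla\Phi^*$ is the *dual objective*.

Yang et al. [2019, Theorem 3] show that $f(x^{(k)})$ converges almost surely, without identifying the limit. Their global guarantee, Theorem 6, gives an $\mathcal O(1/N)$ rate under the PL inequality $\|\nabla F\|^2\ge2\gamma(F-F^*)$. This inequality is restrictive in function spaces. For instance, it fails for every convex quadratic whose Hessian is compact and has infinite rank.

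It is natural to ask whether convexity is enough. The usual argument for convex problems relies on gradient steps not increasing the distance to a minimizer, and pseudo-gradient steps do not have this property. They can decrease the objective while carrying the iterate arbitrarily far away, into regions where the gradient is small. This paper determines how much that drift costs.

### 1.1 Our Contribution

Throughout, the algorithm is (1), with no projection, averaging or regularization. We add one condition on the directions: their conditional mean is within relative error $\sin\alpha$ of the gradient (Assumption 2). Write $c=\cos\alpha$.

- **Global convergence without PL.** Under the smoothness and second-moment conditions of Yang et al. [2019], Robbins-Monro steps give $F(\theta_k)\to F^*$ almost surely when $F$ is convex or weakly PL (Theorem 1). We obtain last-iterate rates for star-convex and for weakly PL objectives (Theorem 2). Neither the iterates nor the sublevel sets are assumed bounded.

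- **The worst-case error up to constants.** Our main result, Theorem 3, concerns convex $F$ with $L$-Lipschitz gradient, a minimizer within distance $R$, and noise variance $\sigma^2$. For every nonincreasing schedule with $\eta_0\le1/(2L)$, the worst-case error in infinite dimension is of order
$$\Psi_N=\tau_N^{-c}\Big(LR^2+L\sigma^2\sum_{k<N}\eta_k^2\tau_{k+1}^{c}\Big),\qquad \tau_k=1+L\sum_{j<k}\eta_j .\tag{2}$$
A single instance attains this order for all $N$ simultaneously.

- **Consequences in that class.** For every $\alpha>0$, the classical $1/N$ rate of noiseless gradient descent is lost. With noise, the customary steps $\eta_k\asymp k^{-1/2}$ can fail to converge at all (Corollary 4).

The added condition cannot simply be omitted. Under the conditions on the directions in Yang et al. [2019, Theorem 6] alone, the algorithm can stall on a convex objective (Proposition 5).

### 1.2 Related Work

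**Pseudo-gradients and biased gradients.** Pseudo-gradient methods originate with Poljak and Tsypkin [1973], and Bertsekas and Tsitsiklis [2000] prove stationarity for related schemes. Chakraborty et al. [2020] develop sparse and second-order versions of pseudo mirror descent, again under PL. The analyses of biased stochastic gradients by Ajalloeian and Stich [2020] and Demidovich et al. [2023] give stationarity in general, and global rates under PL or strong convexity.

**Relative gradient errors.** This error model goes back to Polyak [1987]. On convex problems, descent arguments give $\mathcal O(1/N)$ with $R$ replaced by the radius of the initial sublevel set, as in Nesterov [2012]. That radius may be infinite. Vernimmen and Glineur [2025] study worst-case gradient norms of relatively inexact gradient descent on smooth convex functions.

Guarantees in terms of $R$ are available for other algorithms. Kornilov et al. [2023] reach an error floor of order $LR^2\sin^2\alpha$, and Vasin et al. [2026] treat $\sin\alpha\le1/3$ with $R$ known. Vasin and Gasnikov [2026] show that any fixed relative error rules out the rate $\mathcal O(1/N^2)$ for a general class of methods. To our knowledge, neither the exponent $\cos\alpha$ nor formula (2) has appeared for iteration (1).

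**Greedy approximation.** The closest precedent in technique is matching pursuit, where the decrease of the residual is traded against the growth of an auxiliary norm [Jones, 1987, DeVore and Temlyakov, 1996]. There too the exponent depends on the quality of the directions [Temlyakov, 2000], and sharp exponents require special constructions [Klusowski and Siegel, 2023]. Theorem 1 and the weakly PL case of Theorem 2 adapt this trade-off. Reaching the exponent $\cos\alpha$ requires the finer splitting (4) below.

## 2 Pseudo Mirror Descent at a Fixed Angle

### 2.1 Notation and Preliminaries

The dual iterates lie in a real separable Hilbert space $\mathcal H$ with norm $\|\cdot\|$. The initial point $\theta_0$ and the steps $\eta_k>0$ are deterministic. Let $\mathbb E_k$ denote expectation given the history before $g_k$ is drawn, and put

$$F^*=\inf F,\quad e_k=F(\theta_k)-F^*,\quad u_k=\nabla F(\theta_k),\quad d_k=\mathbb E_kg_k,\quad \xi_k=g_k-d_k .$$

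As in Yang et al. [2019], smoothness may be measured in a second norm $\|\cdot\|_{\sharp,*}$, possibly infinite on part of $\mathcal H$. We require $\|\cdot\|\le\|\cdot\|_{\sharp,*}$. Examples are the Hilbert norm itself and the supremum norm on $\mathcal L_2[0,1]$.

**Assumption 1.** The function $F:\mathcal H\to\mathbb R$ is differentiable, $F^*>-\infty$, and

$$F(\theta+v)\le F(\theta)+\langle\nabla F(\theta),v\rangle+\tfrac L2\|v\|_{\sharp,*}^2,\qquad \mathbb E_k\|g_k\|_{\sharp,*}^2\le c_2^2+c_3^2\langle u_k,d_k\rangle .$$

Let $\theta^*$ be a minimizer of $F$. We call $F$ *star-convex* if $F(\theta)-F^*\le\langle\nabla F(\theta),\theta-\theta^*\rangle$ for all $\theta$. Following Csiba and Richtárik [2017], we call it *weakly PL* with constant $\nu>0$ if

$$\nu\,(F(\theta)-F^*)\le\|\nabla F(\theta)\|\,\|\theta-\theta^*\|\quad\text{for all }\theta .$$

Convex functions with a minimizer are star-convex, and star-convex functions are weakly PL. A PL function with an $L$-Lipschitz gradient is also weakly PL, with $\nu=2\sqrt{\gamma/L}$: multiply the PL inequality by $F(\theta)-F^*\le\frac L2\|\theta-\theta^*\|^2$.

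### 2.2 Pseudo-Gradients with a Bounded Angle

**Assumption 2.** For a fixed $\alpha\in(0,\pi/2)$ and every $k$, almost surely $\|d_k-u_k\|\le\sin\alpha\,\|u_k\|$.

In particular, the angle between $d_k$ and $u_k$ is at most $\alpha$. The error may depend on the whole history. With $c=\cos\alpha$, the assumption is equivalent to

$$c^2\|u_k\|^2+\|d_k\|^2\le2\langle u_k,d_k\rangle .\tag{3}$$

Subtracting $2c\langle u_k,d_k\rangle$ from both sides gives the form on which our analysis rests:

$$d_k=c\,u_k+z_k,\qquad \|z_k\|^2\le2(1-c)\langle u_k,d_k\rangle .\tag{4}$$

Thus the mean direction is a fraction $c$ of the true gradient, plus a remainder whose squared norm is paid for by the decrease of $F$.

For comparison, Yang et al. [2019, Theorem 6] assume $\langle u_k,d_k\rangle\ge c_1\|u_k\|^2$ and the moment bound in Assumption 1, both after taking expectations. Suppose the first inequality holds almost surely and that $\|d_k\|^2\le c_3^2\langle u_k,d_k\rangle$. The latter is automatic under Assumption 1 when $c_2=0$. Adding the two inequalities shows that the rescaled direction $g_k/c_3^2$ satisfies (3) with $c=\sqrt{c_1}/c_3$. In essence, Assumption 2 asks that $c_2$ account for variance and not for a persistent bias.

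### 2.3 Asymptotic and Nonasymptotic Convergence

We first show that the gradient becomes small even in comparison with the reciprocal of the size of the iterate. This identifies the limit of the objective values.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Then, almost surely, $F(\theta_k)$ converges and*

$$\liminf_{k\to\infty}\,(1+\|\theta_k\|)\,\|\nabla F(\theta_k)\|=0 .$$

*If $F$ is weakly PL, or convex (with or without a minimizer), then $F(\theta_k)\to F^*$ almost surely.*

The next result gives rates in the same generality of norms. Recall $\tau_k$ from (2).

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\|\theta_0-\theta^*\|\le R$, and let $L\eta_k\le\min\{1,1/(2c_3^2)\}$. Suppose that either*

- *$F$ is star-convex, and set $a=c$; or*
- *$F$ is weakly PL, and set $a=\nu c/(2+\nu c)$.*

*Then, with $D_N=\exp\big(2c_3^2\sum_{k<N}(L\eta_k)^2/\tau_{k+1}\big)$,*

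$$\mathbb E\,e_N\le2D_N\,\tau_N^{-a}\Big(e_0+\tfrac12LR^2+Lc_2^2\sum_{k<N}\eta_k^2\tau_{k+1}^a\Big).$$

*Moreover, if $0<b\le a$ and $\sum_k\eta_k^2\tau_{k+1}^b<\infty$, then $e_N=\mathcal O(\tau_N^{-b})$ almost surely.*

The factor $D_N$ is bounded for square-summable steps. For a constant step $\eta$, it is at most $\tau_N^{2c_3^2L\eta}$. Hence $\eta\propto N^{-(1+a)/(2+a)}$ gives $\mathbb E\,e_N=\mathcal O(N^{-a/(2+a)})$.

### 2.4 The Worst-Case Error for Convex Objectives

For $L,R>0$ and $\sigma\ge0$, let $\mathcal P(\alpha,L,R,\sigma)$ be the class of instances of (1) with the following properties:

- $F$ is convex and $\nabla F$ is $L$-Lipschitz in the Hilbert norm;
- some minimizer lies within distance $R$ of $\theta_0$;
- Assumption 2 holds and $\mathbb E_k\|\xi_k\|^2\le\sigma^2$.

By (3), these instances satisfy Assumption 1 with $c_2=\sigma$ and $c_3^2=2$. On this class the factor $D_N$ can be removed, and the resulting bound is sharp.

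**Theorem 3.** *Let $1/(2L)\ge\eta_0\ge\eta_1\ge\dots>0$, and let $\Psi_N$ be as in (2).*

*(a) Every instance in $\mathcal P(\alpha,L,R,\sigma)$ satisfies $\mathbb E\,e_N\le12\,\Psi_N$ for all $N$.*

*(b) If $\mathcal H$ is infinite-dimensional, there is an instance in $\mathcal P(\alpha,L,R,\sigma)$, depending on the schedule, for which $e_N\ge C_\alpha\Psi_N$ for all $N$ on every sample path. The constant $C_\alpha>0$ depends only on $\alpha$.*

**Corollary 4.** *Consider the schedules of Theorem 3 in an infinite-dimensional space. Let $\mathcal R_N$ be the supremum of $\mathbb E\,e_N$ over $\mathcal P(\alpha,L,R,\sigma)$. The following hold, with constants independent of $N$.*

1. *If $\sigma=0$ and the step is a fixed constant, then $\mathcal R_N=\Theta(N^{-c})$.*
2. *If $\sigma>0$, the infimum of $\mathcal R_N$ over schedules is $\Theta(N^{-c/(2+c)})$.*
3. *If $\sigma>0$, then $\mathbb E\,e_N\to0$ on every instance if and only if $\sum_k\eta_k=\infty$ and $\sqrt k\,\eta_k\to0$.*
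4. *If $\sigma>0$ and $\eta_k=\eta_0(k+1)^{-\beta}$ with $\frac12<\beta<1$, then $\mathcal R_N=\Theta(N^{-\min\{c(1-\beta),\,2\beta-1\}})$, except that an extra factor $\log N$ appears at $\beta=\frac{1+c}{2+c}$.*

With unbiased gradients, the last iterate attains the exponent $1/2$, up to a logarithm [Liu and Zhou, 2024]. By part 2, any positive angle lowers the best exponent to less than $1/3$.

Finally, some control of the mean direction is necessary once PL is dropped.

**Proposition 5.** *There exist a convex $F$ on a Hilbert space, with a minimizer and a $1$-Lipschitz gradient, a point $\theta_0$, and constants $c_1,c_2>0$ with the following property. For every sequence of steps in $(0,1]$, there are deterministic directions with $\langle u_k,g_k\rangle\ge c_1\|u_k\|^2$ and $\|g_k\|\le c_2$ such that $\inf_ke_k>0$.*

## 3 Application to Poisson Intensity Estimation

Suppose we observe independent Poisson processes $\Pi_0,\Pi_1,\dots$ on $[0,1]$ with intensity $x^*\le B$. The expected negative log-likelihood is $f(x)=\int_0^1(x-x^*\log x)\,\mathrm dt$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $K$ with $K(t,t)\le1$. We use the entropic update with a clipped kernel pseudo-gradient:

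$$x^{(k+1)}=x^{(k)}\exp(-\eta_kg_k),\qquad g_k=\int_0^1K_k(\cdot,t)\big(\min\{x^{(k)}(t),B\}\,\mathrm dt-\Pi_k(\mathrm dt)\big).$$

The kernel $K_k$ may be chosen from the past data, subject to $(1-\sin\alpha)K\preceq K_k\preceq(1+\sin\alpha)K$ in the positive semidefinite order.

**Proposition 6.** *Suppose $\log x^*$ and $\log x^{(0)}$ belong to $\mathcal H$ and are at distance at most $R$. Put $L=B$ and $\sigma^2=4\int_0^1x^*$. Then, for the schedules of Theorem 3,*

$$\mathbb E f(\min\{x^{(N)},B\})-f(x^*)\le12\,\Psi_N .$$

Yang et al. [2019, Proposition 7] verify their assumptions for this objective when the iterates are bounded in $\mathcal L_1$ and bounded away from zero. Proposition 6 places its assumptions on $x^*$, and needs none on the trajectory.

## 4 Conclusion

When the mean pseudo-gradient has bounded relative error, convexity of a smooth dual objective suffices for global convergence of pseudo mirror descent, and formula (2) gives the price of the angle. The rates are slower than the $1/N$ available under PL, and Theorem 3(b) shows that this is unavoidable for the schedules considered. The lower bound concerns iteration (1) and does not restrict modified algorithms. We do not know whether the exponent for weakly PL objectives in Theorem 2 is sharp.

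# Appendix

## A Proof of Theorem 1

We use the theorem of Robbins and Siegmund [1971]. Let $X_k,a_k,b_k,Z_k$ be nonnegative adapted sequences with $\mathbb E_kX_{k+1}\le(1+a_k)X_k+b_k-Z_k$ and $\sum_k(a_k+b_k)<\infty$ almost surely. Then, almost surely, $X_k$ converges and $\sum_kZ_k<\infty$.

For large $k$ we have $Lc_3^2\eta_k\le1$, and Assumption 1 gives

$$\mathbb E_ke_{k+1}\le e_k-\tfrac12\eta_k\langle u_k,d_k\rangle+\tfrac12Lc_2^2\eta_k^2 .$$

Hence $e_k$ converges and $\sum_k\eta_k\langle u_k,d_k\rangle<\infty$ almost surely. By (3), both $\sum_k\eta_k\|u_k\|^2$ and $\sum_k\eta_k\|d_k\|^2$ are finite.

The process $M_k=\sum_{j<k}\eta_j\xi_j$ satisfies

$$\mathbb E_k\|M_{k+1}\|^2\le\|M_k\|^2+\eta_k^2\big(c_2^2+c_3^2\langle u_k,d_k\rangle\big),$$

so it is almost surely bounded, by the same theorem. By Cauchy-Schwarz,

$$\|\theta_k\|\le\|\theta_0\|+\|M_k\|+\Big(\sum_{j<k}\eta_j\Big)^{1/2}\Big(\sum_{j<k}\eta_j\|d_j\|^2\Big)^{1/2}=\mathcal O(\sqrt{\tau_k}).$$

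Since $\sum_kL\eta_k/\tau_k\ge\sum_k\log(\tau_{k+1}/\tau_k)=\infty$, finiteness of $\sum_k\eta_k\|u_k\|^2$ forces $\liminf_k\tau_k\|u_k\|^2=0$. This proves the first claim.

If $F$ is weakly PL, it follows that $\liminf_ke_k=0$. If $F$ is convex, then $F(\theta_k)-F(\theta)\le\|u_k\|(\|\theta_k\|+\|\theta\|)$ for every $\theta$, so $\lim_kF(\theta_k)\le F(\theta)$. In both cases the limit is $F^*$. □

## B Proof of Theorem 2

Translate so that $\theta^*=0$. Put $\omega=1$ in the star-convex case, and $\omega=(1-a)/2=a/(\nu c)$ in the weakly PL case.

### B.1 A Technical Lemma

**Lemma 7.** *For every $m>0$,*

$$a\,m\,e_k-\omega m\langle d_k,\theta_k\rangle\le\langle u_k,d_k\rangle+\tfrac12\omega(1-a)m^2\|\theta_k\|^2 .$$

*Proof.* In the star-convex case, $ce_k\le\langle cu_k,\theta_k\rangle$. The left side is therefore at most

$$-m\langle z_k,\theta_k\rangle\le\frac{\|z_k\|^2}{2(1-c)}+\frac{1-c}2m^2\|\theta_k\|^2,$$

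and (4) applies. In the weakly PL case, the left side is at most

$$\omega m\|\theta_k\|\big(c\|u_k\|+\|d_k\|\big)\le\tfrac12\big(c^2\|u_k\|^2+\|d_k\|^2\big)+\omega^2m^2\|\theta_k\|^2,$$

and (3) applies. □

### B.2 The Main Proof

Define

$$t_k=\frac{\tau_k}L,\qquad h_k=\frac{\eta_k}{t_{k+1}},\qquad \varepsilon_k=Lc_3^2\eta_k\le\frac12,\qquad V_k=e_k+\frac{\omega\|\theta_k\|^2}{2t_k}.$$

Apply smoothness to $e_{k+1}$ and expand $\|\theta_{k+1}\|^2$. Since $\omega/t_{k+1}\le L$, the two quadratic terms in $g_k$ total at most $L\eta_k^2\|g_k\|_{\sharp,*}^2$. Thus

$$\mathbb E_kV_{k+1}\le e_k+\frac{\omega\|\theta_k\|^2}{2t_{k+1}}-(1-\varepsilon_k)\eta_k\langle u_k,d_k\rangle-\omega h_k\langle d_k,\theta_k\rangle+Lc_2^2\eta_k^2 .$$

Use Lemma 7 with $m=1/((1-\varepsilon_k)t_{k+1})$, multiplied by $(1-\varepsilon_k)\eta_k$. As $t_k/t_{k+1}=1-h_k$, we obtain

$$\begin{aligned}\mathbb E_kV_{k+1}&\le(1-ah_k)e_k+(1-h_k)\Big(1+\frac{1-a}{1-\varepsilon_k}h_k\Big)\frac{\omega\|\theta_k\|^2}{2t_k}+Lc_2^2\eta_k^2\\&\le(1-ah_k+2\varepsilon_kh_k)V_k+Lc_2^2\eta_k^2 .\end{aligned}$$

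Because $L\eta_k\le1$, we have $h_k\ge L\eta_k/(1+\tau_k)\ge\log\frac{1+\tau_{k+1}}{1+\tau_k}$. For $0<b\le a$, the process $X_k=(1+\tau_k)^bV_k$ therefore satisfies

$$\mathbb E_kX_{k+1}\le\exp(2\varepsilon_kh_k)X_k+2Lc_2^2\eta_k^2\tau_{k+1}^b .$$

Note that $\prod_{k<N}\exp(2\varepsilon_kh_k)=D_N$, that $X_0\le2(e_0+LR^2/2)$, and that $X_N\ge\tau_N^be_N$. Iterating with $b=a$ gives the bound in expectation.

If $\sum_k\eta_k^2\tau_{k+1}^b<\infty$, then also $\sum_k\varepsilon_kh_k<\infty$. By the Robbins-Siegmund theorem $X_k$ converges almost surely, which gives the last claim. □

## C Proof of Theorem 3(a)

Translate so that $\theta^*=0$. Every convex function with $L$-Lipschitz gradient satisfies [Nesterov, 2004, Theorem 2.1.5]

$$F(\theta')\ge F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\tfrac1{2L}\|\nabla F(\theta')-\nabla F(\theta)\|^2 .\tag{5}$$

The idea is to correct both parts of the potential of Appendix B by gradient terms, chosen so that discretization costs nothing in the exponent. Define

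$$E(\theta,\eta)=F(\theta)-F^*+\tfrac{c\eta}2\|\nabla F(\theta)\|^2,\qquad P(\theta,\eta)=\theta-(1-c)\eta\nabla F(\theta),$$

$$W(\theta,\eta,t)=E(\theta,\eta)+\frac{\|P(\theta,\eta)\|^2}{2t}.$$

### C.1 A Technical Lemma

**Lemma 8.** *For $\eta=\eta_k\le1/(2L)$ and $t\ge1/L$,*

$$\mathbb E_kW(\theta_{k+1},\eta,t+\eta)\le\frac t{t+c\eta}\,W(\theta_k,\eta,t)+\tfrac32L\sigma^2\eta^2 .$$

*Proof.* Drop the index $k$, mark quantities at $\theta_{k+1}$ by a plus sign, and put $\Delta=u_+-u$ and $\tilde z=z+(1-c)\Delta$. By (5),

$$e_+\le e-\eta\langle u,d+\xi\rangle-\eta\langle\Delta,cu+z+\xi\rangle-\frac{\|\Delta\|^2}{2L}.$$

We substitute the following three relations, the first of which uses (4):

$$\begin{aligned}-\langle u,d\rangle-\langle\Delta,z\rangle&\le-\frac{\|\tilde z\|^2}{2(1-c)}+\frac{1-c}2\|\Delta\|^2,\\-c\langle\Delta,u\rangle&=\tfrac c2\big(\|u\|^2-\|u_+\|^2+\|\Delta\|^2\big),\\-\eta\langle\Delta,\xi\rangle&\le\frac{\|\Delta\|^2}{4L}+L\eta^2\|\xi\|^2 .\end{aligned}$$

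The total coefficient of $\|\Delta\|^2$ is $\eta/2-1/(4L)\le0$. Hence

$$E_+\le E-\frac{\eta\|\tilde z\|^2}{2(1-c)}-\eta\langle u,\xi\rangle+L\eta^2\|\xi\|^2 .\tag{6}$$

The same vector $\tilde z$ governs the corrected position, since $P_+=(\theta-\eta u-\eta\xi)-\eta\tilde z$. Apply the inequality $\frac{\|v+w\|^2}{m+n}\le\frac{\|v\|^2}m+\frac{\|w\|^2}n$ with $m=t+c\eta$ and $n=(1-c)\eta$. This gives

$$\frac{\|P_+\|^2}{2(t+\eta)}\le\frac{\|\theta-\eta u-\eta\xi\|^2}{2(t+c\eta)}+\frac{\eta\|\tilde z\|^2}{2(1-c)}.\tag{7}$$

Taking $\theta'=0$ in (5) gives $\langle u,\theta\rangle\ge e+\eta\|u\|^2$, and so

$$\|\theta-\eta u\|^2=\|P\|^2-2c\eta\langle u,\theta\rangle+c(2-c)\eta^2\|u\|^2\le\|P\|^2-2c\eta E .\tag{8}$$

Add (6) and (7), so that the terms in $\tilde z$ cancel. Taking conditional expectations and using (8) bounds the left side of the lemma by

$$E+\frac{\|P\|^2-2c\eta E+\eta^2\sigma^2}{2(t+c\eta)}+L\eta^2\sigma^2\le\frac{tE+\|P\|^2/2}{t+c\eta}+\tfrac32L\sigma^2\eta^2 .\qquad\square$$

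### C.2 The Main Proof

We first account for changes of step size. Let $\eta'\le\eta\le1/(2L)$. From

$$\|\nabla F(\theta)\|\le L\|\theta\|\le L\|P(\theta,\eta)\|+\tfrac12\|\nabla F(\theta)\|$$

we get $\|\nabla F(\theta)\|\le2L\|P(\theta,\eta)\|$. Consequently $\|P(\theta,\eta')\|\le(1+2L(\eta-\eta'))\|P(\theta,\eta)\|$. Since also $E(\theta,\eta')\le E(\theta,\eta)$,

$$W(\theta,\eta',t)\le\exp\big(4L(\eta-\eta')\big)W(\theta,\eta,t).$$

Let $W_k=W(\theta_k,\eta_k,\tau_k/L)$. Concavity gives $1+cL\eta_k/\tau_k\ge(\tau_{k+1}/\tau_k)^c$, so Lemma 8 yields

$$\tau_{k+1}^c\,\mathbb EW_{k+1}\le\exp\big(4L(\eta_k-\eta_{k+1})\big)\Big(\tau_k^c\,\mathbb EW_k+\tfrac32L\sigma^2\eta_k^2\tau_{k+1}^c\Big).$$

The product of all the exponential factors is at most $\exp(4L\eta_0)\le\exp(2)$.

Finally, $\langle u_0,\theta_0\rangle\ge\eta_0\|u_0\|^2$ implies $\|P(\theta_0,\eta_0)\|\le R$. Thus $W_0\le(\frac12+\frac14+\frac12)LR^2$. Since $e_N\le W_N$ and $\frac32\exp(2)<12$, iterating proves the claim. □

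## D Proof of Theorem 3(b)

Write $\delta=\sin\alpha$. We first construct a convex function and a curve that moves away from the minimizer at the origin while descending at angle at most $\alpha$. We then use the noise to launch a new copy of this curve at each dyadic time scale. The function is a smoothed support function. Smoothing a nonsmooth hard instance is a standard device in lower bounds [Guzmán and Nemirovski, 2015].

### D.1 A Self-Similar Convex Function

Let $s=(1-c)/(1+c)$ and $\mathcal H_0=\mathcal L_2((0,\infty),\lambda^{s-1}\mathrm d\lambda)$. For $t\ge1$, write $Y=\lambda t^{1+c}$ and define three continuously differentiable curves in $\mathcal H_0$:

$$n(t)=t^{-c}\exp(-Y),\qquad p(t)=t\,n(t),\qquad q(t)=\frac{1+c}c\,Y\,n(t).$$

Differentiation gives

$$p'=(1-c)n-cq,\qquad n'=-\frac ct(n+q),\qquad q'=\frac{1-(1+c)Y}t\,q .\tag{9}$$

For $j\ge0$, we have $\int Y^jn^2\lambda^{s-1}\mathrm d\lambda=t^{-1-c}\,2^{-s-j}\,\Gamma(s+j)$. It follows that, for a constant $A>0$,

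$$\|q\|^2=At^{-1-c},\quad\langle q,n\rangle=c\|q\|^2,\quad\|n\|^2=\frac{2c^2}{1-c}\|q\|^2,\quad\|q'\|^2=\frac{(1+c)(2+c)}{2t^2}\|q\|^2 .\tag{10}$$

In particular,

$$(1-c)\|n+q\|=\delta\|q\|,\qquad\|q'\|\le2\|q\|/t .\tag{11}$$

Let $\mathcal C$ be the closed convex hull of $\{0\}\cup\{q(t):t\ge1\}$, and set

$$G(\theta)=\max_{v\in\mathcal C}\big\{\langle v,\theta\rangle-\tfrac12\|v\|^2\big\}.$$

This function is convex and satisfies $G\ge G(0)=0$. Its gradient is the projection onto $\mathcal C$, which is $1$-Lipschitz.

For fixed $t$, the inner product $\langle q(r),p(t)\rangle$ is a positive multiple of

$$r\,\big(r^{1+c}+t^{1+c}\big)^{-2/(1+c)} .$$

By the arithmetic-geometric mean inequality, this is largest at $r=t$. Therefore $p(t)$ is an outer normal to $\mathcal C$ at $q(t)$. For every $\varphi\ge0$ we conclude that

$$\nabla G\big(\varphi p(t)+q(t)\big)=q(t),\qquad G\big(\varphi p(t)+q(t)\big)=A\big(c\varphi\,t^{-c}+\tfrac12t^{-1-c}\big).\tag{12}$$

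### D.2 The Noiseless Lower Bound

**Lemma 9.** *Let $\kappa=c(1-c)\delta/24$. For all $\ell,R>0$, there exist a convex function $G_{\ell,R}$ on $\mathcal H_0$, with $\ell$-Lipschitz gradient and minimum $G_{\ell,R}(0)=0$, and a starting point of norm $R$, with the following property. For any steps $\eta_k\le1/(2\ell)$, some deterministic directions satisfying Assumption 2 give*

$$G_{\ell,R}(\theta_N)\ge\kappa\,\ell R^2\Big(1+\ell\sum_{k<N}\eta_k\Big)^{-c}\quad\text{for all }N .$$

*Proof.* Let $t_*=6/\delta$. For $t\ge t_*$, define

$$\vartheta(t)=p(t)+\frac{(1-c)t_*}c\,n(t)+q(t).$$

By (12), $\nabla G(\vartheta(t))=q(t)$. By (9),

$$-\vartheta'-q=-\Big(1-\frac{t_*}t\Big)(1-c)(n+q)-q' .$$

Fix $0<\eta\le\frac12$ and average this identity over $[t,t+\eta]\subset[t,2t]$. On that interval $\|q\|$ decreases, and $q$ stays within $\|q(t)\|/t$ of $q(t)$ by (11). Using (11) again,

$$\Big\|\frac{\vartheta(t)-\vartheta(t+\eta)}\eta-q(t)\Big\|\le\Big[\delta\Big(1-\frac{t_*}{2t}\Big)+\frac2t+\frac1t\Big]\|q(t)\|=\delta\|q(t)\| .$$

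Thus $\theta_k=\vartheta(t_*+\sum_{j<k}\eta_j)$ is a trajectory of (1) for $G$ that satisfies Assumption 2.

Its starting point is $p(t_*)/c+q(t_*)$. By (10), the norm $R_0$ of this point satisfies

$$R_0\le\Big(t_*\sqrt{\tfrac2{1-c}}+1\Big)\|q(t_*)\|\le\frac{2t_*\|q(t_*)\|}{\sqrt{1-c}} .$$

By (12), for $T\ge0$,

$$G(\vartheta(t_*+T))\ge cA(t_*+T)^{-c}\ge c\,t_*\|q(t_*)\|^2(1+T)^{-c}\ge\kappa R_0^2(1+T)^{-c}.$$

For general $\ell$ and $R$, put $\rho=R/R_0$. Take $G_{\ell,R}(\theta)=\ell\rho^2G(\theta/\rho)$ and $\theta_k=\rho\,\vartheta(t_*+\ell\sum_{j<k}\eta_j)$. □

### D.3 The Main Proof

Replacing $(F,g_k,\eta_k,\sigma)$ by $(F/L,g_k/L,L\eta_k,\sigma/L)$, we may assume $L=1$. Lemma 9 settles the case $\sigma=0$, so let $\sigma>0$. Below, $\gtrsim$ and $\lesssim$ hide positive constants that depend only on $\alpha$.

**The noise block.** On $\ell_2$, with orthonormal basis $(b_k)$, take the objective $\frac12\|y\|^2$ and start from $y_0=0$. Use the directions $y_k\pm\sigma b_k$, with independent uniform signs. Since $b_k\perp y_k$, the quantity $v_k=\|y_k\|^2$ is deterministic and satisfies $v_{k+1}=(1-\eta_k)^2v_k+\sigma^2\eta_k^2$. As $(1-\eta)^2\ge\exp(-3\eta)$ on $[0,\frac12]$,

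$$v_k\ge\sigma^2\sum_{i<k}\eta_i^2\exp\big(-3(\tau_k-\tau_{i+1})\big).$$

If $\tau_k\ge2$, the indices $i<k$ with $\tau_{i+1}>\tau_k-1$ have total step at least $1$, and each has $\eta_i\ge\eta_k$. Hence

$$v_k\gtrsim\sigma^2\sum_{i<k}\eta_i^2\ \ \text{if }\tau_k\le4,\qquad\quad v_k\gtrsim\sigma^2\eta_k\ \ \text{if }\tau_k\ge2 .\tag{13}$$

**The objective.** Let $k_j=\min\{k:\tau_k\ge2^j\}$, with $\min\emptyset=\infty$, and let $I_j=\{k:k_j\le k<k_{j+1}\}$. The steps in $I_j$ sum to at most $2^{j+1}$, and $\tau_{k+1}\le2^{j+2}$ for $k\in I_j$. If $j\ge2$ and $k_j<\infty$, the steps in $I_{j-1}$ sum to at least $2^{j-2}$. For each such $j$, put

$$m_j=\min_{k\in I_{j-1}}v_k,\qquad R_j=\frac{2^j\delta\sqrt{m_j}}5 .$$

On the Hilbert direct sum of $\mathcal H_0$, $\ell_2$, and one further copy of $\mathcal H_0$ for each such $j$, define

$$F\big(w,y,(w^j)_j\big)=G_{1,R}(w)+\tfrac12\|y\|^2+\sum_jG_{2^{-j},R_j}(w^j).$$

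The direct sum is isometric to $\mathcal H$. Each summand lies between $0$ and half the squared norm of its argument. So $F$ is finite and convex, has a $1$-Lipschitz gradient, and is minimized at $0$.

**The directions.** The block $w$ follows Lemma 9, and the block $y$ moves as above. The block $w^j$ goes through three phases:

1. Until time $k_{j-1}$, it rests at $0$.
2. During $I_{j-1}$, it uses the constant direction that brings it to the starting point of Lemma 9 at time $k_j$.
3. From time $k_j$ on, it follows Lemma 9.

The initial point has norm $R$, and the noise variance is $\sigma^2$.

We now check Assumption 2. At any step, at most one block is in phase 2. Its direction has norm at most $2^{2-j}R_j$, and its gradient has norm at most $2^{-j}R_j$. Its error is therefore at most

$$5\cdot2^{-j}R_j=\delta\sqrt{m_j}\le\delta\|y_k\| .$$

The noise block has gradient $y_k$ and no error in its mean direction. Every other block has error at most $\delta$ times the norm of its own gradient. Summing squares gives Assumption 2.

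**The error.** The block $w$ contributes at least $\kappa R^2\tau_N^{-c}$, which accounts for the first term of $\Psi_N$. If $N<k_2$, then $\tau_N<4$, and by (13) the noise block accounts for the second term.

Suppose now that $N\ge k_2$. For $k_j\le N$, we have $1+2^{-j}(\tau_N-\tau_{k_j})\le2^{-j}\tau_N$. Lemma 9 then gives

$$\sum_jG_{2^{-j},R_j}(w_N^j)\gtrsim\tau_N^{-c}\sum_{j\ge2:\ k_j\le N}2^{j(1+c)}m_j .\tag{14}$$

For each $j$ in this sum, (13) and monotonicity of the steps give $m_j\gtrsim\sigma^2\eta_{k_j}$. Hence

$$\sigma^2\sum_{k\in I_j}\eta_k^2\tau_{k+1}^c\lesssim\sigma^2\eta_{k_j}2^{j(1+c)}\lesssim2^{j(1+c)}m_j .$$

It remains to treat $I_0$ and $I_1$. The steps in $I_0$ sum to at least $1$, so $\sum_{I_1}\eta_k^2\le4\eta_{k_1}\le4\sum_{I_0}\eta_k^2$. The first part of (13) gives $\sigma^2\sum_{I_0}\eta_k^2\lesssim m_2$.

Every $k<N$ lies in some $I_j$ with $k_j\le N$. The right side of (14) is therefore $\gtrsim\sigma^2\tau_N^{-c}\sum_{k<N}\eta_k^2\tau_{k+1}^c$, as required. □

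## E Proof of Corollary 4

By Theorem 3, it suffices to study $\Psi_N$. Part 1 is immediate. Part 4 follows from $\tau_k\asymp(k+1)^{1-\beta}$ by summing $(k+1)^{-2\beta+c(1-\beta)}$.

For the other parts, put $T_N=\sum_{k<N}\eta_k$ and $S_N=\sum_{k<N}\eta_k^2(\tau_{k+1}/\tau_N)^c$. We have

$$\sum_{k<N}\eta_k\tau_{k+1}\ge\frac{\tau_N^2-1}{2L}\ge\frac{T_N\tau_N}2 .$$

Since $c\le2$, Cauchy-Schwarz gives $S_N\ge\frac1N\big(\sum_{k<N}\eta_k\tau_{k+1}/\tau_N\big)^2\ge T_N^2/(4N)$. Thus

$$\Psi_N\ge\frac{LR^2}{(1+LT_N)^c}+\frac{L\sigma^2T_N^2}{4N}.\tag{15}$$

**Part 2.** The right side of (15) is $\Omega(N^{-c/(2+c)})$, whether $T_N$ is below or above $N^{1/(2+c)}$. The constant step $\eta=N^{-(1+c)/(2+c)}/(2L)$ attains this order, because then $S_N\le N\eta^2$.

**Part 3.** Since one instance attains the lower bound for all $N$, convergence on every instance is equivalent to $\Psi_N\to0$. If $\Psi_N\to0$, then (15) gives $T_N\to\infty$ and $N\eta_N^2\le T_N^2/N\to0$.

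Conversely, the two conditions imply $\tau_N\to\infty$ and $\eta_k\tau_{k+1}\to0$. Write

$$S_N=\tau_N^{-c}\sum_{k<N}(\eta_k\tau_{k+1})\,\eta_k\tau_{k+1}^{c-1}.$$

An integral comparison gives $\sum_{k<N}\eta_k\tau_{k+1}^{c-1}\le\tau_N^c/(cL)$. Hence $S_N\to0$, and so $\Psi_N\to0$. □

## F Proof of Proposition 5

Take $F=G$ from Appendix D.1, with any fixed $c\in(0,1)$. For $r\ge1$, put $t=r^{2/(1+c)}$ and

$$\zeta(r)=(1+1/r)\,t^cp(t)+q(t).$$

By (9) and (10), the curve $t^cp(t)$ has norm $\mathcal O(r)$, and its derivative in $t$ has norm $\mathcal O(r/t)$. Also $\|q'(t)\|=\mathcal O(1/t)$ and $\mathrm dt/\mathrm dr\le2t/r$. So $\zeta$ is Lipschitz, with some constant $c_2$. By (12),

$$\|\nabla G(\zeta(r))\|^2=\frac A{r^2},\qquad G(\zeta(r))=A\Big(c+\frac cr+\frac1{2r^2}\Big)\ge cA .$$

Let $\theta_k=\zeta(\tau_k)$, with $L=1$, and let $g_k=(\theta_k-\theta_{k+1})/\eta_k$. Then $\|g_k\|\le c_2$ and $e_k\ge cA>0$. By convexity,

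$$\langle u_k,g_k\rangle\ge\frac{G(\theta_k)-G(\theta_{k+1})}{\eta_k}\ge\frac{cA}{\tau_k\tau_{k+1}}\ge\frac c2\|u_k\|^2 .\qquad\square$$

## G Proof of Proposition 6

Let $\psi(r)=\exp(r)$ for $r\le\log B$, and $\psi(r)=B(1+r-\log B)$ otherwise. On $\mathcal H$, define the convex function $F(\theta)=\int_0^1(\psi(\theta)-x^*\theta)\,\mathrm dt$. Its gradient is

$$\nabla F(\theta)=\int_0^1K(\cdot,t)\big(\min\{\exp\theta(t),B\}-x^*(t)\big)\,\mathrm dt .$$

This gradient vanishes at $\log x^*$, so $F^*=f(x^*)$. It is $B$-Lipschitz, because $\psi'$ is $B$-Lipschitz, $\|K(\cdot,t)\|\le1$, and $|\theta(t)|\le\|\theta\|$.

The order relation between the kernels implies that $K_k(\cdot,t)=Q_kK(\cdot,t)$ for a self-adjoint operator $Q_k$ on $\mathcal H$ with $\|Q_k-I\|\le\sin\alpha$. The iterates $\theta_k=\log x^{(k)}$ therefore obey (1) with $d_k=Q_ku_k$, and Assumption 2 holds. The variance formula for Poisson integrals gives

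$$\mathbb E_k\|\xi_k\|^2=\int_0^1\|Q_kK(\cdot,t)\|^2x^*(t)\,\mathrm dt\le4\int_0^1x^*(t)\,\mathrm dt .$$

Finally, $\psi(r)-x^*(t)\,r$ is nondecreasing for $r\ge\log B$. Hence $f(\min\{x^{(N)},B\})\le F(\theta_N)$, and Theorem 3(a) completes the proof. □
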